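# The Price of Model Error in Monte Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for DAgger-MC multiplies model error by the cube of the effective horizon $H$, whereas exact planning needs only the square. This paper asks how much computation it takes to remove the extra factor. It considers *faithful* environments, in which uniformly random rollouts have the same action gaps as the optimal policy. Suppose there are two actions, a black-box model has $L_1$ error at most $\epsilon$ everywhere, and the agent may query it $q$ times per decision, with $\mathrm{poly}(H/\epsilon)\le q\le e^{cH}$ for a small constant $c$. Then the best worst-case loss is
$$\min\{H,\ \epsilon H^3,\ \epsilon H^2(H/\log q)^{3/2}\}$$
up to a factor polylogarithmic in $H/\epsilon$. The lower bound holds with no logarithmic factor, even after $q$ training queries to the true dynamics and an optimal expert. Thus no agent improves on the cubic rate with $\exp(H^{1/3})$ queries. The last regime is attained by a new planner. If the action gaps agree only within a factor of two, the rate $\min\{H,\epsilon H^3\}$ is optimal over the whole range of budgets.

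## 1 Introduction

A model-based agent is limited both by the accuracy of its model and by the time it can spend planning. Ross and Bagnell (2012) showed that, with an exact planner, their DAgger algorithm turns prediction error $\epsilon$ into a loss of order $\epsilon H^2$, where $H$ is the effective horizon. Talvitie (2015) replaced the exact planner with one-ply Monte Carlo (Tesauro and Galperin 1996). In the bound for the resulting algorithm, DAgger-MC, the corresponding term is of order $\epsilon H^3$. The extra factor could be due to the analysis, to the training procedure, or to the simplicity of the planner.

Other work does not settle the matter. Talvitie (2017; 2018) obtains tighter bounds from other measures of model error, but keeps the step that multiplies error in rollout values by $H$. That step is familiar for greedy policies (Singh and Yee 1994), but says nothing about other planners. Vemula et al. (2023) obtain a quadratic model term without exact planning, at the price of an additive error from a policy optimization step. Lobel and Parr (2024) give a tight simulation lemma, which does not involve computation. Finally, planning requires exponentially many queries in general (Kearns, Mansour, and Ng 2002), but those examples are hard even with a perfect model.

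To isolate the effect of model error, one needs environments where the planner would otherwise succeed. Laidlaw, Russell, and Dragan (2023) and Laidlaw et al. (2024) study environments in which acting greedily on the random policy's values is optimal, and find that many benchmarks are approximately of this kind. This paper assumes more: that rollouts report the cost of every mistake exactly.

Even then, the cubic rate cannot be improved with up to $\exp(H^{1/3})$ queries (Section 3). That threshold is correct up to logarithmic factors in the exponent. Beyond it, a planner that extrapolates from the value of an almost random policy does better, and matches the lower bound up to logarithmic factors (Section 4). If rollouts are right only within a factor of two, the cubic rate persists up to exponential budgets (Section 5). The lower bounds count queries to a black-box model, so they cover tree search and nested rollouts as well as one-ply planning.

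The lower bounds borrow a device from optimization with erroneous oracles (Singer and Vondrák 2015): the model gives an uninformative answer whenever that answer is close enough to the truth. For linear objectives, this device amplifies error by about the square root of the dimension (see also Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020). Here that would give $\epsilon H^{5/2}$. The main new ingredient is a feedback construction that reaches the full factor of $H$.

## 2 Preliminaries

Consider a finite Markov decision process with dynamics $P$, initial distribution $\mu$, and known rewards $R(s,a)\in[0,1]$. The number of actions $A$ is treated as a constant. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)\ge2$. The rollout policy $\pi_r$ is uniform throughout. The *loss* of a policy $\pi$ is $\mathrm E_{s\sim\mu}[V^*(s)-V^\pi(s)]$. Hats denote quantities computed in a model $\hat P$.

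Let $D_\mu^\pi$ be the normalized discounted state-action distribution of $\pi$. Let $\delta_\phi$ be that of $\pi_r$ when the first state-action pair is drawn from $\phi$.

A model is *$\epsilon$-accurate* if $\|P^a_{s,\cdot}-\hat P^a_{s,\cdot}\|_1\le\epsilon$ for all $s,a$. Assume $0<\epsilon\le 1/2$, and write $\eta=\epsilon H^2$. Two forms of the simulation lemma will be used (Kearns and Singh 2002; Ross and Bagnell 2012). For an $\epsilon$-accurate model and any policy, stationary or not,
$$\|V^\pi-\hat V^\pi\|_\infty\le\eta/2. \tag{1}$$
For any model and any $\phi$,
$$\mathrm E_\phi|\hat Q^{\pi_r}-Q^{\pi_r}|\le \tfrac{H^2}{2}\,\mathrm E_{(s,a)\sim\delta_\phi}\|P^a_{s,\cdot}-\hat P^a_{s,\cdot}\|_1. \tag{2}$$

Define the optimal and rollout action gaps
$$g^*(s,a)=\max_{a'}Q^*(s,a')-Q^*(s,a),\qquad g^r(s,a)=\max_{a'}Q^{\pi_r}(s,a')-Q^{\pi_r}(s,a).$$
An environment is *$\alpha$-faithful* if $g^r\le g^*\le(1+\alpha)g^r$ everywhere. It is *faithful* if this holds with $\alpha=0$, that is, if $Q^*(s,a)-Q^{\pi_r}(s,a)$ does not depend on $a$. For example, an environment is faithful if each decision adds to the return a possibly delayed amount that the other decisions do not affect. Models are not required to be faithful.

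An *agent with budget $q$* is a randomized algorithm that knows everything except $P$, $\hat P$, and the expert.

- During training it makes at most $q$ queries. Each returns a row $P^a_{s,\cdot}$, a row $\hat P^a_{s,\cdot}$, or a sample from $D_\mu^{\pi^*}$ for an optimal expert $\pi^*$.
- It is then run from a fresh state $s\sim\mu$, and may query $q$ rows of $\hat P$ before each action.

Let $L_\alpha(H,\epsilon,q)$ be the least expected loss that such an agent can guarantee over all two-action $\alpha$-faithful environments and $\epsilon$-accurate models. The upper bounds on $L_\alpha$ will use only sampled transitions from $\hat P$ and no training.

### 2.1 The DAgger-MC Algorithm

Given a model, one-ply Monte Carlo estimates $\hat Q^{\pi_r}(s,\cdot)$ by rollout averages $\bar Q(s,\cdot)$ and acts greedily. Call this policy $\hat\pi$. DAgger-MC trains the model on $\delta_\xi$, where $\xi\ge\frac12D_\mu^{\hat\pi}+\frac14\nu$ and $\nu$ is an exploration distribution.

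Fix a deterministic optimal policy $\pi^*$, and let $c_\nu=\sup D_\mu^{\pi^*}/\nu$. Theorem 2 of Talvitie (2015) bounds the average loss of the generated policies by
$$4\gamma H^3c_\nu(\bar\Gamma_{mdl}+\bar\Gamma_{rgt})+2H\|TV^{\pi_r}-V^{\pi_r}\|_\infty$$
plus a sampling term. Here $\bar\Gamma_{mdl}$ is the training error of the best model in the class, $\bar\Gamma_{rgt}$ is the learner's average regret, and $T$ is the Bellman optimality operator.

Since $\|V^*-V^{\pi_r}\|_\infty\le H\|TV^{\pi_r}-V^{\pi_r}\|_\infty$, the rollout policy itself satisfies this bound. To ask whether the cubic term is necessary, one must therefore first remove the second term. Faithfulness allows this, by an adaptation of Talvitie's argument.

**Proposition 1.** *Let the environment be $\alpha$-faithful and let $\hat P$ be any model. Suppose $\bar Q$ is recomputed at each step, with $\mathrm E\max_a|\bar Q(s,a)-\hat Q^{\pi_r}(s,a)|\le\sigma$ for all $s$. Let $\Gamma=\mathrm E_{\delta_\xi}\|P^a_{s,\cdot}-\hat P^a_{s,\cdot}\|_1$. Then the loss of $\hat\pi$ is at most*
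$$(1+\alpha)\big[(A+2c_\nu+1)H^3\Gamma+2H\sigma\big].$$

*Proof.* The loss equals $H\,\mathrm E_{D^{\hat\pi}_\mu}[g^*]$ (Kakade and Langford 2002), which is at most $(1+\alpha)H\,\mathrm E_{D^{\hat\pi}_\mu}[g^r]$. Let $\mathrm{err}=|\hat Q^{\pi_r}-Q^{\pi_r}|$. We have $g^r(s,\pi^*(s))=0$. If some other action $a$ is chosen, then
$$g^r(s,a)\le \mathrm{err}(s,a)+\mathrm{err}(s,\pi^*(s))+2\max_{a'}|\bar Q(s,a')-\hat Q^{\pi_r}(s,a')|.$$
The last term contributes at most $2\sigma$ in expectation.

The state marginal of $D^{\hat\pi}_\mu$ is $(1-\gamma)\mu+\gamma\omega$, where $\omega$ is the distribution of successors of $D^{\hat\pi}_\mu$. For the first part, $(1-\gamma)\,\mu\times\hat\pi\le2\xi$ and $(1-\gamma)\,\mu\times\pi^*\le4c_\nu\xi$. By (2), its error terms contribute at most $(1+2c_\nu)H^2\Gamma$.

For the second part, bound the two error terms by $\sum_a\mathrm{err}(s,a)$. Taking one rollout step from $\xi$ shows that $\gamma\,\delta_{\omega\times\pi_r}\le2\delta_\xi$. By (2), this part contributes at most $AH^2\Gamma$. □

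Averaging over the iterations of DAgger-MC turns $\Gamma$ into $\bar\Gamma_{mdl}+\bar\Gamma_{rgt}$. For an $\epsilon$-accurate model, $\Gamma\le\epsilon$ for every $\nu$, so we may take $c_\nu=1$. Polynomially many samples give $\sigma\le\eta$. Hence, for $\alpha\le1$ and $q\ge\mathrm{poly}(H/\epsilon)$,
$$L_\alpha(H,\epsilon,q)=O(\min\{H,\epsilon H^3\}). \tag{3}$$

## 3 Bounding the Loss From Below

A *cost tree* is a function $F:\{0,1\}^n\to[0,\infty)$ with minimum $0$. The agent chooses the bits in order and then pays $F$. Its gaps $g^*$ and $g^r$ are defined by comparing the minimum costs, respectively the mean costs, below the two children of a node. Faithfulness is defined as before.

The first lemma turns a cost tree whose values are predictable without its secret into a hard planning problem.

**Lemma 2.** *Let $F_z:\{0,1\}^n\to[0,B]$, with $n\le H$, be $\alpha$-faithful cost trees indexed by a random secret $z$. Let $N:\{0,1\}^n\to[\Lambda,B]$ be a fixed function, and let $0<\Delta\le\Lambda/2$. Suppose that for every $x$,*
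$$\Pr_z\big(|F_z(x)-N(x)|>\Delta\big)\le\frac1{4(Hq+1)}.$$
*Then*
$$L_\alpha(H,\epsilon,q)\ge\frac{H\Lambda}{48}\min\Big\{\frac{\epsilon H}{2\Delta},\frac1B\Big\}.$$

*Proof.* Let $\lambda$ be the minimum in the statement. The environment contains $4q$ binary trees of depth $n$ with independent secrets, and $\mu$ is uniform on their roots. Moves within a tree are deterministic. There are also two absorbing states, *good* and *bad*. The reward is $1$ in *good* and $0$ elsewhere.

At a leaf $x$ of a tree with secret $z$, both actions stay in place with probability $\gamma$, move to *bad* with probability $\lambda F_z(x)/H$, and move to *good* otherwise. The value of this leaf is
$$\frac{\gamma H}{1+\gamma}\big(1-\lambda F_z(x)\big).$$
At an internal node, both gaps are therefore the same multiple of the gaps in the cost tree. Elsewhere both are zero. So the environment is $\alpha$-faithful. Since $\gamma^n\ge1/4$ and $\gamma/(1+\gamma)\ge1/3$, going to $x$ loses at least $H\lambda F_z(x)/12$.

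Call a leaf *typical* if $|F_z(x)-N(x)|\le\Delta$. The model uses $N(x)$ in place of $F_z(x)$ at typical leaves and is correct everywhere else. Its error is at most $2\lambda\Delta/H\le\epsilon$.

Each training query concerns at most one tree, and we may reveal that tree's secret. With probability at least $3/4$, the agent is then run in a tree whose secret $z$ was not revealed. Condition on that tree, the training history, the agent's coins, and all other secrets. The distribution of $z$ is unchanged.

Imagine answering every query in this tree according to $N$. The agent would query at most $nq$ of its leaves before arriving at a leaf. This list of at most $Hq+1$ leaves does not depend on $z$. With probability at least $3/4$ they are all typical. In that case the actual run is the imagined one, and it ends at a leaf with $F_z\ge\Lambda/2$.

The expected loss is thus at least $(3/4)^2H\lambda\Lambda/24\ge H\lambda\Lambda/48$. Some fixed choice of secrets gives at least this loss. □

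The key step is to find faithful trees with $\Lambda/\Delta$ as large as the depth.

**Lemma 3.** *For every integer $m\ge1$ there are faithful cost trees $F_z:\{0,1\}^{3m}\to[0,3m+10]$, with $z$ uniform on $\{0,1\}^{2m}$, and a function $N:\{0,1\}^{3m}\to[m/12,4m]$ with the following property. For every $x$ and every $k\ge8+\ln(m+1)$,*
$$\Pr_z\Big(|F_z(x)-N(x)|>5+\frac{5k^{3/2}}{\sqrt m}\Big)\le3e^{-k}.$$

In words, a path chosen without knowledge of the secret costs $\Omega(m)$. Yet for $k\le m^{1/3}$, its cost can be predicted to within a constant, except with probability $3e^{-k}$. The proof is given in Section 3.1. Combining the two lemmas gives the main lower bound.

**Theorem 1.** *There is a universal constant $C$ such that, whenever $H\le q\le e^{H/C}$,*
$$L_0(H,\epsilon,q)=\Omega\Big(\min\big\{H,\ \epsilon H^3,\ \epsilon H^2(H/\log q)^{3/2}\big\}\Big).$$

*Proof.* Apply Lemma 3 with $m=\lfloor H/3\rfloor$ and $k=8+\ln(12(Hq+1))=O(\log q)$. Put $\Lambda=m/12$, $B=4m+10$, and $\Delta=5+5k^{3/2}/\sqrt m$. For large $C$, the hypothesis makes $m$ large and $k/m$ small, so $\Delta\le\Lambda/2$. Lemma 2 gives a loss of $\Omega(\min\{H,\epsilon H^3/\Delta\})$. Finally, $1/\Delta\ge\frac1{10}\min\{1,\sqrt m/k^{3/2}\}$. □

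### 3.1 Proof of Lemma 3

Each step of the tree is either *hidden* or *public*. The correct bit at the $i$th hidden step is $z_i$, and the correct bit at a public step is $0$. Each step has a nonnegative *price*, determined by the earlier mistakes. The cost $F_z(x)$ is the sum of the prices of the mistakes in $x$.

The tree is faithful if the sum of *all* prices is the same along every path. To see this, take a node with price $p$. The minimum costs below its children differ by $p$. The total remaining price is the same below both children, and uniform play pays half of it on average. So the mean costs also differ by $p$.

Constant prices would satisfy this condition, but the cost would then fluctuate by about $\sqrt m$. The construction instead steers the cost toward $N$, using the registers in Table 1. Hidden steps collect the debt. Public steps reduce the offset when played correctly, but increase it when played wrongly. To survive any sequence of public mistakes, the tree risks only a fraction of its remaining room, in the manner of proportional betting (Kelly 1956).

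| Symbol | Meaning |
|---|---|
| $b$ | The scale of the current round. It depends only on public bits. |
| $d$ | The debt: nominal cost so far minus true cost so far. |
| $e$ | The offset: twice the amount by which the mean cost below the node falls short of a public prediction. |
| $h,\ w$ | Indicators of a mistake at the round's hidden and public steps. |

Table 1: Symbols used in the construction.

*Proof of Lemma 3.* Start from $(b,d,e)=(1,0,0)$ and play $m$ rounds, each as follows.

1. Take a hidden step with price $p=\min(d,b)$.
2. Put $\tilde e=e+b-p(2h-1)$ and $v=\min(\tilde e,3b)$.
3. Take a public step with price $3+\frac34b-v$.
4. Update the registers:
$$d'=d+\tfrac b8-ph+vw,\qquad e'=\tilde e+v(2w-1),\qquad b'=\begin{cases}b/2&\text{if }w=1,\\ \min(1,\tfrac{49}{48}b)&\text{if }w=0.\end{cases}$$

Let $d_m,e_m$ be the final values, and put $Z=2d_m-e_m+10$. Finish with $m$ hidden steps, each of price $Z/m$. The nominal cost is
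$$N(x)=\sum_{\text{rounds}}\Big(\tfrac b8+\big(3+\tfrac34b\big)w\Big),$$
which does not depend on $z$.

*The prices are nonnegative.* Since $p\le d$, we have $d'\ge0$. Since $p\le b$, we have $e\le\tilde e\le e+2b$. Since $v\le\tilde e$, we have $e'\ge0$. Next, the inequality
$$e+10b\le10 \tag{4}$$
holds initially and is preserved. If $w=1$, then $e'\le e+5b$ and $10b'=5b$. If $w=0$, then either $e'=0$, or else $e'\le e-b$ while $10b'\le11b$. Thus $0\le e\le10$ and $Z\ge0$. The public price is nonnegative because $v\le3$.

*The tree is faithful.* Substituting the updates gives
$$(2d'-e')-(2d-e)=v-p-\tfrac34b.$$
The two prices in a round therefore sum to $3$ minus the change in $2d-e$. Along every path, the total price is $3m-(2d_m-e_m)+Z=3m+10$.

*The nominal cost is large.* Let $W$ be the number of public mistakes. Because $b\le1$, the number of rounds that multiply $b$ by the full factor $49/48$ is at most $W\ln2/\ln(49/48)\le34W$. A round that starts with $b<1$ follows either such a round or a public mistake. Hence
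$$\text{at least } m-35W \text{ rounds start with } b=1. \tag{5}$$
It follows that $N\ge\frac18\max(m-35W,0)+3W\ge3m/35\ge m/12$. Clearly also $N\le4m$.

*The debt is small.* Fix $x$. This fixes every $w$ and $b$, and makes the hidden mistakes independent fair coins. Let $\Phi=d+6b$. If $w=1$, the fall of $3b$ in $6b$ cancels $v\le3b$. If $w=0$, then $6b$ rises by at most $b/8$. In either case
$$\Phi'\le\Phi+b/4-ph.$$
If $d\ge b$, then $p=b$, and given the past,
$$\mathrm E\exp(\Phi'-\Phi)\le\exp(-b/4)\cosh(b/2)\le\exp(-b/4+b^2/8)\le1.$$
If $d<b$, then $\Phi'\le8$. Thus $\mathrm E\exp(\Phi')\le\mathrm E\exp(\Phi)+\exp(8)$. Since $\Phi$ starts at $6$,
$$\mathrm E\exp(d_m)\le(m+1)\exp(8)\le\exp(k).$$
By Markov's inequality, $d_m\le2k$ except with probability $\exp(-k)$. In that case $Z\le4k+10\le6k$.

*The cost is predictable.* The true cost of the $m$ rounds is $N-d_m$. Let $\bar h$ be the fraction of mistakes in the last $m$ steps. Then
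$$F_z(x)-N(x)=-d_m+Z\bar h=\Big(5-\frac{e_m}2\Big)+Z\Big(\bar h-\frac12\Big).$$
The first term lies in $[0,5]$. By Hoeffding's inequality, $|\bar h-\frac12|\le\sqrt{k/(2m)}$ except with probability $2\exp(-k)$. Since $6k\sqrt{k/(2m)}\le5k^{3/2}/\sqrt m$, the lemma follows. □

### 3.2 Relationship to the DAgger-MC Bound

In the examples of Theorem 1, take the model class to be $\{\hat P\}$ and let $\nu=D_\mu^{\pi^*}$. Then $c_\nu=1$, the regret is zero, and $\bar\Gamma_{mdl}\le\epsilon$ under every training distribution. So no change of training distribution, model learner, or planner can replace the factor $H^3$ in Proposition 1 by $o(H^3)$ within a budget of $\exp(H^{1/3})$.

The case $\epsilon=H^{-2}$ shows that the difficulty comes from the two limitations together. With the flawed model and unlimited planning, the loss is at most $1$, by (1). With a perfect model and polynomially many rollouts, it is also at most $1$, by Proposition 1. With the flawed model and $\exp(H^{1/3})$ queries, it is $\Omega(H)$, a constant fraction of the largest possible return.

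## 4 Planning by Extrapolation

The bound in Theorem 1 weakens once $\log q$ exceeds $H^{1/3}$. This section shows that better planning does become possible there.

For a function $V$, let $Q_V(s,a)=R(s,a)+\gamma\sum_{s'}P^a_{s,s'}V(s')$. For $\beta\in[0,1]$, define
$$T_\beta V(s)=(1-\beta)\operatorname{mean}_aQ_V(s,a)+\beta\max_aQ_V(s,a).$$
Its fixed point $V_\beta$ is the optimal value for an agent whose action is replaced by a random one with probability $1-\beta$. In particular, $V_0=V^{\pi_r}$ and $V_1=V^*$.

**Lemma 4.** *In a faithful environment, $V_\beta=(1-\beta)V_0+\beta V_1$. If in addition the model is $\epsilon$-accurate and $\beta>0$, then*
$$\big\|\hat V_0+(\hat V_\beta-\hat V_0)/\beta-\hat V_1\big\|_\infty\le\eta/\beta.$$

*Proof.* Write $Q^*(s,a)=Q^{\pi_r}(s,a)+y(s)$, and let $U=(1-\beta)V_0+\beta V_1$. Then $Q_U=Q^{\pi_r}+\beta y$, so
$$T_\beta U=(1-\beta)V_0+\beta\big(\max_aQ^{\pi_r}+y\big)=U.$$
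This proves the first claim. By (1), $\|V_\theta-\hat V_\theta\|_\infty\le\eta/2$ for every $\theta\in[0,1]$. The expression in the second claim vanishes when the hats are removed, and its coefficients have absolute values summing to $2/\beta$. □

A small $\beta$ magnifies model error, but it makes $\hat V_\beta$ cheaper to compute. A *sampler* for $V$ is a randomized procedure that, given $s$, returns a number in $[0,H]$ with mean $V(s)$. The next lemma performs about $\beta^{-2}$ backups at quasi-polynomial cost. Its proof is a discrete version of the Picard iteration for backward stochastic differential equations (Pardoux and Peng 1990; Bender and Denk 2007).

**Lemma 5.** *Let $\hat P$ be any model. Let $\ell\le2H$ be a positive integer, let $4A\ell\beta^2\le1$, and let $0<\tau\le1/2$. Given a sampler for $V$, there is a sampler for a function within $\tau$ of $\hat T_\beta^\ell V$ in sup norm. It makes $\exp(O(\log^3(H/\tau)))$ calls to the model and to the given sampler.*

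*Proof.* For a sequence of functions $U=(U_0,\dots,U_\ell)$ with $U_\ell=V$, let
$$G^U_t(s)=\max_a\hat Q_{U_{t+1}}(s,a)-\operatorname{mean}_a\hat Q_{U_{t+1}}(s,a).$$
Taking expectations over uniform rollouts in the model, define
$$(\Psi U)_t(s)=\mathrm E\Big[\sum_{i=t}^{\ell-1}\gamma^{i-t}\big(R(s_i,a_i)+\beta G^U_i(s_i)\big)+\gamma^{\ell-t}V(s_\ell)\ \Big|\ s_t=s\Big]. \tag{6}$$
The sequence $U^\infty_t=\hat T_\beta^{\ell-t}V$ is a fixed point of $\Psi$.

*Convergence.* Fix a starting state $s_0$. For a sequence $X$ with $X_\ell=0$, put
$$\|X\|^2=X_0(s_0)^2+\sum_{t<\ell}\gamma^{2t+2}\,\mathrm E\operatorname{Var}\big(X_{t+1}(s_{t+1})\mid s_t\big).$$
Let $X=U-U^\infty$, $X'=\Psi U-U^\infty$, and $D_t=G_t^U-G_t^{U^\infty}$. Writing $\hat P^aX(s)$ for the expected next value under action $a$,
$$|D_t(s)|\le\gamma\max_a\big|\hat P^aX_{t+1}(s)-\operatorname{mean}_{a'}\hat P^{a'}X_{t+1}(s)\big|.$$
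Each action has probability $1/A$, so the law of total variance gives
$$D_t(s)^2\le A\gamma^2\operatorname{Var}(X_{t+1}(s_{t+1})\mid s_t=s).$$

The process $\beta\sum_{i<t}\gamma^iD_i(s_i)+\gamma^tX'_t(s_t)$ is a martingale that starts at $X'_0(s_0)$. Its increments have conditional variances $\gamma^{2t+2}\operatorname{Var}(X'_{t+1}(s_{t+1})\mid s_t)$. Orthogonality of the increments and the Cauchy–Schwarz inequality give
$$\|X'\|^2=\mathrm E\Big(\beta\sum_{t<\ell}\gamma^tD_t(s_t)\Big)^2\le\beta^2\ell A\|X\|^2\le\tfrac14\|X\|^2.$$
Start with $U^0_t=V$ for all $t$, and let $U^j=\Psi U^{j-1}$. Initially $\|X\|^2\le(\ell+1)H^2$. So for some $n=O(\log(H/\tau))$, we have $|U^n_0(s_0)-U_0^\infty(s_0)|\le\tau/2$ for every $s_0$.

*Estimation.* Since $\beta\ell\le H$, induction shows that the functions $U^j_t$ with $j\le n$, and the random sums in (6) that define them, are bounded by $B=(4H)^{n+1}$.

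Estimate $U^j_t(s)$ recursively. If $j=0$ or $t=\ell$, average $M$ calls to the given sampler. Otherwise average the sum in (6) over $M$ rollouts. In each rollout, replace $V(s_\ell)$ by one sampler call. Estimate each $\hat Q$ value inside $G^{U^{j-1}}$ from $M$ sampled successors and recursive estimates at those successors.

Let $\rho_j$ be the largest root mean square error at level $j$, so $\rho_0\le B/\sqrt M$. Each estimated $\hat Q$ value has error at most $\rho_{j-1}+B/\sqrt M$, and each estimated $G$ has at most $2A$ times that. By Minkowski's inequality,
$$\rho_j\le2AH\big(\rho_{j-1}+B/\sqrt M\big)+B/\sqrt M.$$
Hence $\rho_n\le(5AH)^nB/\sqrt M$, which is at most $\tau/2$ for some $M=\exp(O(\log^2(H/\tau)))$.

Output the estimate of $U^n_0(s)$, clipped to $[0,H]$. Clipping does not increase its distance from $U_0^\infty(s)$, so its mean is within $\tau$ of that value. The number of calls is $O(M^2\ell A)^{n+1}$. □

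Algorithm 1 uses the extrapolated value at the leaves of a depth-$k$ sparse sampling tree (Kearns, Mansour, and Ng 2002). It shortens the lookahead within each block of $k$ steps, so the leaf error is paid once per block. This benefit of periodic policies is known from Scherrer and Lesner (2012) and Efroni, Ghavamzadeh, and Mannor (2020).

**Algorithm 1** Extrapolated Monte Carlo Planning

**Require:** model $\hat P$, accuracy $\epsilon$, integer $1\le k\le H$

1. Set $\ell=\lceil H/k\rceil$, $\beta=1/(2\sqrt{A\ell})$, $\tau=\epsilon^2$, and $J=\lceil k\ln(H/\tau)\rceil$.
2. Starting from the zero function, apply Lemma 5 $J$ times to obtain an approximate sampler for $\hat V_\beta$. Do the same for $\hat V_0$.
3. Define sampler $S_0$. It averages $\lceil(2H/(\beta\tau))^2\rceil$ calls to each of these, obtaining $y_\beta$ and $y_0$. It returns $y_0+(y_\beta-y_0)/\beta$, clipped to $[0,H]$.
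4. For $j=1,\dots,k$, define sampler $S_j$. For each action $a$, it averages $R(s,a)+\gamma S_{j-1}(s')$ over $\lceil(AH/\tau)^2\rceil$ draws $s'\sim\hat P^a_{s,\cdot}$. It returns the largest average. Let $\pi_j$ be the policy that takes the maximizing action.
5. Act with $\pi_k,\pi_{k-1},\dots,\pi_1$ in turn, and repeat.

**Theorem 2.** *In a faithful environment with an $\epsilon$-accurate model, Algorithm 1 draws $\exp(O(k\log^4(H/\epsilon)))$ model samples per decision and has loss*
$$O\big(\epsilon H^2(H/k)^{3/2}\big).$$

*Proof.* The costs of the nested samplers multiply, which gives the sample count.

The operator $\hat T_\beta$ is a $\gamma$-contraction, and $\gamma^{J\ell}H\le\tau$. So the samplers in line 2 have bias at most $(J+1)\tau=O(\eta)$. Let $Y_j$ be the mean of $S_j$. By Lemma 4,
$$\rho:=\|Y_0-\hat V_1\|_\infty=O(\eta/\beta)=O\big(\eta\sqrt{H/k}\big).$$

In line 4, the largest sampling error over actions has expectation at most $\tau$. Hence $Y_j\ge\hat T_1Y_{j-1}-\tau$ and $\hat T^{\pi_j}Y_{j-1}\ge Y_j-\tau$, where $\hat T^\pi$ is the Bellman operator of $\pi$ in the model. The block operator $\mathcal B=\hat T^{\pi_k}\cdots\hat T^{\pi_1}$ therefore satisfies
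$$\mathcal B\hat V_1\ge\mathcal BY_0-\rho\ge\hat T_1^kY_0-\rho-2k\tau\ge\hat V_1-2\rho-2k\tau.$$
This operator is monotone and discounts constants by $\gamma^k$. Its fixed point is the value of the periodic policy in the model. That value is thus within $(2\rho+2k\tau)/(1-\gamma^k)$ of $\hat V_1$, and $1-\gamma^k\ge k/(2H)$. By (1), passing to the true environment adds at most $\eta$. □

**Corollary 6.** *There is a universal constant $C$ such that, for $(H/\epsilon)^C\le q\le e^{H/C}$,*
$$\frac1C\le\frac{L_0(H,\epsilon,q)}{\min\{H,\ \epsilon H^3,\ \epsilon H^2(H/\log q)^{3/2}\}}\le C\log^6(H/\epsilon).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, take the better of (3) and Theorem 2 with $k=\lfloor c\log q/\log^4(H/\epsilon)\rfloor$, for a small constant $c$. If this $k$ is zero, then $\log q=O(\log^4(H/\epsilon))$, and (3) alone suffices. □

## 5 Nearly Faithful Environments

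Proposition 1 tolerates inexact gaps, but Lemma 4 relies on an identity. The next result shows that this fragility is unavoidable.

**Theorem 3.** *There is a universal constant $C$ such that, for $0<\alpha\le1$ and $H\le q\le e^{H/C}$,*
$$L_\alpha(H,\epsilon,q)=\Omega(\min\{\alpha H,\ \epsilon H^3\}).$$

*Proof.* Let $m=\lfloor H/3\rfloor$ and $K=3+4/\alpha$. Play $m$ rounds as in Section 3.1, starting from $(b,d,e)=(1,m/100,0)$. Keep the definitions of $p,\tilde e,v,e',b'$, so that (4) and (5) still hold. With $u=\min(d-ph,1)$, change the public price to $K+b+u$ and the debt update to
$$d'=d-ph-uw.$$
Finish with a single public step of price $Z=2d_m-e_m+10$. Let $w_{\rm end}$ indicate a mistake there, and put $N=m/100+\sum_{\text{rounds}}(K+b)w$. Then
$$F_z=N-d_m+Zw_{\rm end}.$$
Both $F_z$ and $N$ are $O(m/\alpha)$, and $N\ge m/100$.

The optimal gap of a mistake is its price. To find the rollout gaps, let $N_j$ and $e_j$ be the values after round $j$, and consider
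$$N_j-e_j/2+5+(m-j)K/2.$$
At $j=m$ this is the mean cost below the current node. In each round it changes by
$$p\big(h-\tfrac12\big)+(K+b-v)\big(w-\tfrac12\big).$$
Each coefficient is determined before its step, so these are martingale increments under uniform play. The rollout gaps of mistakes are therefore $p$ at hidden steps, $K+b-v$ at public steps, and $Z$ at the last step. The tree is $\alpha$-faithful because
$$1\le\frac{K+b+u}{K+b-v}\le1+\frac4{K-3}=1+\alpha.$$

Now fix $x$. The debt never rises. Each public mistake lowers it by $1$ or to $0$, and so does each hidden mistake in a round with $b=1$. Thus $d_m>0$ requires $W<m/100$. By (5), there are then at least $0.65m$ rounds with $b=1$, and fewer than $m/100$ of them can contain a hidden mistake. By Hoeffding's inequality, $\Pr_z(d_m>0)\le\exp(-m/4)$.

When $d_m=0$, we have $|F_z-N|\le10$. For large $C$, Lemma 2 applies with $\Delta=10$, $\Lambda=m/100$, and $B=O(m/\alpha)$. □

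Together with (3), this gives $L_1(H,\epsilon,q)=\Theta(\min\{H,\epsilon H^3\})$ for $\mathrm{poly}(H/\epsilon)\le q\le e^{H/C}$. On that class, the worst-case loss of one-ply Monte Carlo is within a constant factor of the best possible at all of these budgets.

## 6 Discussion and Future Work

The lower bounds concern worst-case environments with exponentially many states, and agents that use the model as a black box. They do not rule out a planner that exploits the internal form of a factored or otherwise structured model. It would be interesting to know which model classes allow this.

Theorem 2 assumes that a uniformly accurate model is supplied, whereas Proposition 1 needs accuracy only on the training distribution. A training procedure that gives Algorithm 1 a comparable agnostic guarantee is left open. So are the logarithmic gap in Corollary 6 and the trade-off for non-uniform rollout policies. The last may well be different, since Lemma 5 uses the fact that every action has probability at least $1/A$.

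## 7 Conclusions

In two-action environments where uniform rollouts have the correct action gaps, DAgger-MC's cubic dependence on the horizon was shown to be optimal among agents making up to $\exp(H^{1/3})$ black-box queries. For larger budgets, up to $e^{cH}$, the best loss from a uniformly accurate model was determined up to logarithmic factors. When the gaps are correct only within a factor of two, improving on the cubic rate takes exponentially many queries.
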